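# The exact consensus rate of stalled swarms in discrete consensus-based optimization with random batch interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete consensus-based optimization (CBO) algorithm in which $N$ particles are split at each step into random batches of size $P$, and every particle moves a fraction $\gamma$ of the way to the best member of its batch. We call the swarm stalled when its best particle is a nondegenerate minimizer of the cost on the convex hull of the swarm. For $C^1$ costs, every stalled swarm contracts almost surely at one exponential rate $\Lambda$, independent of the cost and the dimension. Without noise, for fixed or slowly growing $P$, we prove that
$$
\Lambda\sim e\,(P-1)\sqrt{\frac{\gamma\log(1/\gamma)}{2\log N}}\;\exp\Big(-\sqrt{2\log(1/\gamma)\log N}\Big),\qquad N\to\infty .
$$
The previously guaranteed rate was exponentially small in $N/P$. We also treat heterogeneous noises that act equally on all coordinates and keep the step fraction in a compact subset of $(0,1)$. In the same range of $P$, every nontrivial centered noise of this kind increases $\Lambda$ by an unbounded factor. Finally, $\Lambda$ stays away from zero exactly when $P$ is at least a fixed power of $N$.

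## 1. Introduction

Consensus-based optimization [1, 12] is a gradient-free method in which a swarm is drawn toward its better members, and the computation ends when the swarm has contracted to a point. Carrillo, Jin, Li and Zhu [5] combined it with the random batch method [9], so that each particle consults only a few others at each step. Ko, Ha, Jin and Kim [10] proved that the resulting discrete algorithm reaches consensus exponentially fast when the noise is small. In their simulations, smaller batches require more steps. We determine this dependence for swarms that converge prematurely.

Let $L:\mathbb R^d\to\mathbb R$ be the cost, let $2\le P\le N$, and put $\mathcal N=\{1,\dots,N\}$. At each time $n$, a partition of $\mathcal N$ into batches of size $P$ is drawn uniformly, with one shorter batch if $P\nmid N$. The batch containing $i$ is denoted by $[i]_n$. The algorithm is
$$
X^i_{n+1}=X^i_n+(\gamma+\eta^i_n)(\bar X^{i,*}_n-X^i_n),\qquad 
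\bar X^{i,*}_n=\operatorname*{argmin}_{x\in\{X^j_n:\,j\in[i]_n\}}L(x), \tag{1.1}
$$
with ties broken by index. The noises $\eta^i_n$ are real, centered and identically distributed, with a law that does not depend on $N$. The partitions, the noises and the initial configuration are mutually independent. Throughout, we assume
$$
\Gamma^i_n:=\gamma+\eta^i_n\in[\gamma_-,\gamma_+]\subset(0,1),\qquad \gamma_+:=\operatorname{ess\,sup}\Gamma^i_n . \tag{1.2}
$$
This includes the noiseless algorithm. It excludes Gaussian noises, and noises that differ between coordinates.

We address two questions.

- **(Q1: Universality)** When the swarm contracts onto a non-optimal particle, does the rate depend on the cost or on the dimension?
- **(Q2: Price of random batches)** What is this rate as a function of $N$, $P$ and the noise?

**Definition 1.1.** Let $L\in C^1$. The swarm is *stalled* at time $n$ if, for some $i$, the point $y=X^i_n$ is the only minimizer of $L$ on $\operatorname{conv}\{X^1_n,\dots,X^N_n\}$, and
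$$\nabla L(y)\cdot(X^j_n-y)>0\quad\text{for all } j\ne i.$$

Our results fall into three parts.

First, a swarm that stalls at some time contracts almost surely at a rate $\Lambda$ depending only on $N$, $P$ and the law of $\Gamma$ (Theorem 3.1). Stalling occurs on an open set of initial data for every nonconstant $C^1$ cost. Hence no consensus exponent valid for all initial data can exceed $\Lambda$, even for one fixed cost. In dimension one, with absolutely continuous initial data, almost every run either stalls or ends at a critical point (Proposition 3.2).

Second, we compute $\Lambda$ in the absence of noise. For $g\in(0,1)$, set
$$
\lambda(N,P,g):=e\,(P-1)\sqrt{\frac{g\log(1/g)}{2\log N}}\;\exp\Big(-\sqrt{2\log(1/g)\log N}\Big).
$$
We prove that $\Lambda\sim\lambda(N,P,\gamma)$ as $N\to\infty$ (Theorem 6.1), provided that
$$
\log P=o\big((\log N)^{1/4}\big). \tag{1.3}
$$
Thus the relaxation time is asymptotically proportional to $1/(P-1)$. It exceeds every power of $\log N$ and is smaller than every power of $N$. For convex costs, the same rate gives a bound on the cost values for arbitrary initial data, without stalling (Corollary 6.2).

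Third, under (1.2) and (1.3), noise replaces $\gamma$ by $\gamma_+$ in the leading order of $\log\Lambda$ (Theorem 6.3). Noise therefore accelerates consensus in large stalled swarms. Dropping (1.3), we show that $\Lambda$ stays away from zero if and only if $\log P/\log N$ does (Theorem 6.4).

The heuristic behind the formula is as follows. The leader meets too few particles to move the bulk directly. Instead, it pulls a few particles a fraction $\gamma$ ahead of the bulk, these pull more particles a fraction $\gamma^2$ ahead, and so on. Each generation recruits only until the bulk catches up with it. The bulk moves at the speed for which this cascade has size $N$.

Section 2 reviews earlier work and collects elementary estimates. Section 3 answers (Q1). Sections 4 and 5 contain the upper and lower bounds on $\Lambda$, and Section 6 uses them to answer (Q2). Section 7 lists what remains open.

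**Gallery of notation.** We write $\mathcal K_n$ for the convex hull of the swarm, $\mathcal D_n$ for its diameter, and $r_+=\max\{r,0\}$. Inequalities between vectors are coordinatewise. For a binomial variable $Y$ with mean $\mu$, we use the Chernoff bounds $\mathbb P(Y\ge2\mu)\le e^{-\mu/3}$ and $\mathbb P(Y\le(1-\varepsilon)\mu)\le e^{-\varepsilon^2\mu/2}$.

## 2. Preliminaries

### 2.1. Previous results

The closest work is [10], which allows arbitrary convex weights within a batch and more general small noises. Its tool is the ergodicity coefficient $\alpha(A)=\min_{i,j}\sum_k\min\{a_{ik},a_{jk}\}$. A stochastic matrix $A$ multiplies diameters by at most $1-\alpha(A)$ [10, Lemma 3.3].

Without noise, this method gives the rate $\gamma(1-\gamma)^{m-1}\mathbb E[\mathcal G_m]/m$, where $\mathcal G_m$ is the least number of meetings of a pair of particles in $m$ steps. Since $\mathcal G_m=0$ unless $m\ge(N-1)/(P-1)$, this rate is at most $(1-\gamma)^{(N-P)/(P-1)}$. Noise enters that estimate as an additional loss.

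Later finite-particle results include consensus conditions independent of $N$ for the full-batch argmin algorithm [4], exponential stability of finite CBO systems [7], and rates governed by the spectrum of a mixing matrix for a decentralized variant [2]. To our knowledge, the true rate of (1.1) has not been determined. In the excluded case $\gamma=1$, the algorithm becomes tournament selection, whose takeover time is of order $\log N$ for fixed $P$ [8].

The argument of [10] gives the following qualitative statement.

**Lemma 2.1.** *Almost surely $\mathcal D_n\to0$, and the hulls $\mathcal K_n$ decrease to a point $X_\infty$.*

*Proof.* Each step applies a stochastic matrix with diagonal entries at least $1-\gamma_+$, so the hulls decrease. Two rows in the same batch both give weight at least $\gamma_-$ to the winner of that batch. If every pair meets during a block of $N^2$ steps, the product over the block has ergodicity coefficient at least $\gamma_-(1-\gamma_+)^{N^2}$. Almost surely, infinitely many disjoint blocks have this property. ∎

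For $i\neq j$ and $A\subset\mathcal N$, we have
$$
\mathbb P(j\in[i]_n)\le\frac{P-1}{N-1},\qquad \mathbb P([i]_n\cap A\ne\emptyset)\ge\frac{|A|}N. \tag{2.1}
$$
The second bound holds because $i$ has a batch-mate with probability at least $1-1/N$, and a randomly chosen mate is uniform on $\mathcal N\setminus\{i\}$.

### 2.2. The deformed exponential

Fix $g\in(0,1)$ and define
$$
G(s):=\sum_{j\ge0}a_j(s),\qquad a_j(s):=\frac{g^{j(j-1)/2}s^j}{j!},\qquad s\ge0 .
$$
Then $G'(s)=G(gs)$. This function and its relation to partitions into powers go back to Mahler [11] and de Bruijn [6]. We prove the estimates we need. Set
$$
\ell:=\log(1/g),\qquad k:=\sqrt{2\log N/\ell},\qquad s_N:=k\,e^{\ell k-\ell/2-1},
$$
so that $\lambda(N,P,g)=g(P-1)/s_N$.

**Lemma 2.2.** *For each $\theta>0$, the following hold.*

1. *$G(\theta s_N)\le C(\theta,g)\,N\theta^k$.*
2. *$a_j(\theta s_N)\ge N\theta^je^{-\ell(k-j)^2/2}/(e\sqrt k)$ for integers $1\le j\le k$.*

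*Proof.* Since $\log N=\ell k^2/2$, substitution gives
$$
a_j(\theta s_N)=N\theta^je^{-\ell(j-k)^2/2}\,\frac{k^je^{-j}}{j!}.
$$
For (1), use $k^j/j!\le e^k$ and note that $\sum_j(\theta/e)^{j-k}e^{-\ell(j-k)^2/2}$ is bounded in $k$. For (2), use $j!\le e\sqrt j\,(j/e)^j$. ∎

**Lemma 2.3.** *For $0\le t\le s$,*
$$
s\,G\big(gs+(1-g)t\big)\le G(s)\,G(t)\log G(es).
$$

*Proof.* Assume $s>0$, and let $J$ have the law $\mathbb P(J=j)=a_j(s)/G(s)$. Then $G'/G=\mathbb E g^J$ and $sG'/G=\mathbb EJ$. Their derivatives with respect to $\log s$ are $\operatorname{Cov}(g^J,J)\le0$ and $\operatorname{Var}J\ge0$.

The first sign shows that $G$ is log-concave. Since $G(t)=1+\int_0^tG(gu)\,du\le(1+t)G(gt)$, we obtain
$$
\frac{G(gs+(1-g)t)}{G(gs)}\le\frac{G(t)}{G(gt)}\le1+t\le G(t).
$$
The second sign gives
$$
\frac{sG(gs)}{G(s)}\le\int_s^{es}\frac{uG'(u)}{G(u)}\frac{du}u\le\log G(es).
$$
Multiplying the two estimates proves the lemma. ∎

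## 3. A universal exponent for stalled swarms

### 3.1. A scalar reformulation

For $d=1$ and $L(x)=x$, one step of (1.1) is the random map
$$
(\Psi_nx)^i=(1-\Gamma^i_n)x^i+\Gamma^i_n\min_{j\in[i]_n}x^j .
$$
It preserves order, is positively homogeneous, commutes with adding constants, and satisfies $\Psi_nx\le x$. Define
$$
\xi_0:=(0,1,\dots,1),\qquad\xi_{n+1}:=\Psi_n\xi_n,\qquad U_n:=\max_i\xi^i_n .
$$
Then $(1-\gamma_+)^n\le U_n\le1$. Since $\xi_n\le U_n\xi_0$, we have
$$
U_{n+m}\le U_n\,U_m^{(n)}, \tag{3.1}
$$
where $U_m^{(n)}$ is the copy of $U_m$ built from $\Psi_n,\dots,\Psi_{n+m-1}$.

Thus $\log U_n$ is an integrable subadditive process over an i.i.d. sequence. By Kingman's subadditive ergodic theorem, almost surely
$$
\Lambda:=\lim_{n\to\infty}\frac{-\log U_n}n=\lim_{n\to\infty}\frac{-\mathbb E\log U_n}n=\sup_{n\ge1}\frac{-\mathbb E\log U_n}n . \tag{3.2}
$$

### 3.2. General costs

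**Theorem 3.1.** *Let $L\in C^1(\mathbb R^d)$ and assume (1.2). Almost surely on the event that the swarm stalls at some time,*
$$\lim_{n\to\infty}\frac1n\log\mathcal D_n=-\Lambda.$$

*Proof.* By the Markov property and relabeling, we may assume that the swarm is stalled at time $0$ with $y=X^1_0$. The argument below does not use the tie-breaking rule.

Put $q=\nabla L(y)$ and $u^i_n=q\cdot(X^i_n-y)$. For some $c>0$,
$$
c|x-y|\le q\cdot(x-y)\le|q||x-y| \tag{3.3}
$$
holds at all initial particles, and hence on $\mathcal K_0$ by convexity. By induction, particle $1$ wins each of its batches and remains at $y$, while $u^i_n>0$ for $i\ge2$. By (3.3), $\mathcal D_n$ is comparable to $\max_iu^i_n$.

Lemma 2.1 and (3.3) give $L(X^i_n)-L(y)=(1+o(1))u^i_n$. Hence the winner $j$ of any batch $B$ satisfies
$$\min_{i\in B}u^i_n\le u^j_n\le(1+\varepsilon_n)\min_{i\in B}u^i_n$$
for some finite $\varepsilon_n\to0$. Therefore $\Psi_nu_n\le u_{n+1}\le(1+\varepsilon_n)\Psi_nu_n$. Monotonicity and homogeneity yield
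$$
\Big(\min_{i\ge2}u_0^i\Big)\xi_n\le u_n\le\Big(\max_iu_0^i\Big)\prod_{t<n}(1+\varepsilon_t)\,\xi_n .
$$
The product is $e^{o(n)}$, so (3.2) completes the proof. ∎

**Proposition 3.2.** *Let $L\in C^1(\mathbb R^d)$.*

1. *If $L$ is not constant, a nonempty open set of initial configurations is stalled.*
2. *Let $d=1$, and let the initial configuration have a density. Almost surely on $\{L'(X_\infty)\ne0\}$, the swarm stalls at some time.*
3. *Let the particles be independent and uniform in a closed box $\mathcal Q$. Suppose that the only minimizer of $L$ on $\mathcal Q$ is a vertex $x_0$, and that $\nabla L(x_0)\cdot(x-x_0)>0$ on $\mathcal Q\setminus\{x_0\}$. Then the swarm is stalled at time $0$ with probability tending to one as $N\to\infty$.*

*Proof.* (1) Choose $q\ne0$ and an open ball on which $|\nabla L-q|<|q|/4$. Every configuration in this ball with $q\cdot(X^j-X^1)>\frac12|q||X^j-X^1|$ for all $j\ge2$ is stalled.

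(2) When the batch winners are listed first, each step matrix is triangular with positive diagonal. Given the batches and noises, $X_n$ is therefore the image of $X_0$ under one of finitely many invertible matrices. Hence the particles are almost surely distinct at all times. If $L'(X_\infty)\ne0$, then $L'$ has a constant nonzero sign on $\mathcal K_n$ for large $n$, and the swarm is stalled.

(3) Put $q=\nabla L(x_0)$ and $\varphi(x)=q\cdot(x-x_0)$. Then $\varphi(x)\ge c|x-x_0|$ on $\mathcal Q$, and $\mathbb P(\varphi(X^i_0)\le t)=c't^d$ for small $t$.

Let $t_1<t_2$ be the two smallest values of $\varphi$ in the swarm, with $t_1$ attained at $y$. Then $\mathbb P(t_1\le(1-\varepsilon)t_2)\to(1-\varepsilon)^d$. On this event, every other particle satisfies
$$
q\cdot(X^j_0-y)\ge\varepsilon\varphi(X^j_0)\ge\tfrac{\varepsilon c}2|X^j_0-y|.
$$
By convexity, $q\cdot(x-y)\ge\frac{\varepsilon c}2|x-y|$ on all of $\mathcal K_0$.

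Choose an open ball $B$ about $x_0$ on which $|\nabla L-q|\le\varepsilon c/4$. With probability tending to one, $y\in B$ and $L(y)<\inf_{\mathcal Q\setminus B}L$. Together these conditions imply stalling. Now let $\varepsilon\downarrow0$. ∎

## 4. Upper bound on the consensus rate

In this section $\eta\equiv0$, and the notation of Section 2.2 refers to $g=\gamma$. We construct a functional that measures the position of the bulk and also counts the future influence of the particles ahead of it.

### 4.1. A weight function

Fix $\kappa>0$. Let $f(r)=\sum_jc_jr^j$, where $c_0=1$ and $(j+1)c_{j+1}=(j+\kappa\gamma^j)c_j$. The series converges on $[0,1)$, is increasing there, and satisfies
$$
(1-r)f'(r)=\kappa f(\gamma r). \tag{4.1}
$$
Set $\nu:=1/(1-\gamma)$ and $K:=(1-\gamma)^{-\nu-1}\log G(e\kappa)$.

**Lemma 4.1.** *The following estimates hold.*

1. *$G(\kappa r)\le f(r)\le(1-r)^{-\nu}G(\kappa r)$ on $[0,1)$.*
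2. *For $0\le r<\rho\le1$,*
$$
f\big((1-\gamma)r+\gamma\rho\big)-f(r)\le f(\gamma\rho)\big(1+Kf(\gamma r)\mathbf 1_{\{r>0\}}\big).
$$

*Proof.* (1) The lower bound holds coefficientwise. Let $\tilde f$ denote the claimed upper bound. Since $\nu-1=\gamma\nu$ and $(1-r)^\gamma\le1-\gamma r$,
$$
(1-r)\tilde f'(r)>\kappa(1-r)^{-\gamma\nu}G(\gamma\kappa r)\ge\kappa\tilde f(\gamma r).
$$
The difference $\tilde f-f$ vanishes at $0$. By (4.1), its derivative at $r$ is positive whenever it is nonnegative on $[0,r]$. Hence it remains nonnegative.

(2) The case $r=0$ is immediate. For $r>0$, put $r'=(1-\gamma)r+\gamma\rho$. Then $r'-r\le\gamma\rho(1-r)$ and $1-r'\ge(1-\gamma)(1-r)$. With $s=\gamma\kappa\rho$ and $t=\gamma\kappa r$, equation (4.1) and part (1) give
$$
f(r')-f(r)\le\kappa f(\gamma r')\frac{r'-r}{1-r'}\le(1-\gamma)^{-\nu-1}s\,G\big(\gamma s+(1-\gamma)t\big).
$$
By Lemma 2.3, the last expression is at most $KG(s)G(t)\le Kf(\gamma\rho)f(\gamma r)$. ∎

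### 4.2. A one-step estimate

**Lemma 4.2.** *For every $\kappa>0$ and $\delta\in(0,1)$,*
$$
\Lambda\le\frac{(P-1)(1+K\delta)}\kappa\Big(1+\frac{f(\gamma)}{\delta(N-1)}\Big).
$$

*Proof.* Let $x\in\mathbb R^N$ satisfy $x^1=0$ and $x^i>0$ for $i\ge2$. For $w\in\mathbb R$, put $r^i=(1-e^wx^i)_+$ and define
$$
J(x,w):=w+\frac1{\kappa\delta(N-1)}\sum_{i\ge2}\big(f(r^i)-1\big),\qquad H(x):=\inf_wJ(x,w).
$$
This has the form of the optimized certainty equivalent of Ben-Tal and Teboulle [3].

• **Step A (The minimizer).** By (4.1), the right derivative of $J$ in $w$ is
$$
1-\frac{S(w)}{\delta(N-1)},\qquad S(w):=\sum_{i\ge2:\ r^i>0}f(\gamma r^i).
$$
The function $S$ is nonincreasing, and $S(w)\ge N-1$ for $w<-\log\max_ix^i$. Also $J(x,w)\ge w$. Hence the infimum is attained at some $w_*$, and
$$
H(x)\ge w_*\ge-\log\max_ix^i,\qquad S(w_*)\le\delta(N-1). \tag{4.2}
$$

• **Step B (A shift).** Set $v=(P-1)(1+K\delta)/\kappa$. From now on, evaluate $r^i$ and $S$ at $w=w_*+v$. By monotonicity of $S$, we have $S\le\delta(N-1)$ and
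$$
J(x,w)\le H(x)+v-\frac{vS}{\delta(N-1)}. \tag{4.3}
$$

• **Step C (The interaction).** Keep $w$ fixed and apply $\Psi_0$. The new value of $r^i$ is at most $(1-\gamma)r^i+\gamma\max_{j\in[i]_0}r^j$, where $r^1=1$. By Lemma 4.1(2), for $i\ge2$ the increase of $f(r^i)$ is at most
$$
\big(1+Kf(\gamma r^i)\mathbf 1_{\{r^i>0\}}\big)\sum_{j\in[i]_0\setminus\{i\}:\ r^j>0}f(\gamma r^j).
$$
By (2.1), the expected total increase is at most
$$
\frac{P-1}{N-1}(N-1+KS)\big(S+f(\gamma)\big)\le\kappa v\big(S+f(\gamma)\big).
$$
After division by $\kappa\delta(N-1)$, the term containing $S$ cancels the last term of (4.3). Thus
$$
\mathbb EH(\Psi_0x)\le\mathbb EJ(\Psi_0x,w)\le H(x)+v\Big(1+\frac{f(\gamma)}{\delta(N-1)}\Big).
$$
We iterate this from $H(\xi_0)\le J(\xi_0,0)=0$. Since $-\log U_n\le H(\xi_n)$ by (4.2), the claim follows from (3.2). ∎

**Proposition 4.3.** *If $\eta\equiv0$, then $\Lambda\le(1+o(1))\lambda(N,P,\gamma)$ as $N\to\infty$, uniformly in $P$.*

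*Proof.* Fix $\theta\in(0,1)$, and take $\kappa=\theta s_N/\gamma$ and $\delta=(\log N)^{-2}$. Lemmas 2.2(1) and 4.1(1) give $K=O(\log N)$ and $f(\gamma)=O(N\theta^k)$. Since $k$ has order $\sqrt{\log N}$, both $K\delta$ and $f(\gamma)/(\delta N)$ tend to zero. Lemma 4.2 gives $\Lambda\le(1+o(1))\lambda(N,P,\gamma)/\theta$. Let $\theta\uparrow1$. ∎

## 5. Lower bound on the consensus rate

We now allow noise and assume (1.3). Fix $g\in(0,1)$ with $p:=\mathbb P(\Gamma\ge g)>0$, and call particle $i$ *ready* at time $t$ if $\Gamma^i_t\ge g$. Fix $\varepsilon\in(0,1/2)$ and set
$$
T:=\frac{1}{(1-\varepsilon)^5p\,\lambda(N,P,g)},\qquad\delta:=\frac\varepsilon{12P^2},\qquad R:=\Big\lceil\frac{(\log N)^2}\delta\Big\rceil,
$$
$$
h:=\Big\lfloor\frac{\varepsilon gT}6\Big\rfloor,\qquad m:=\frac{ph}4,\qquad Z:=(1-\varepsilon)gT,\qquad\beta:=(1-\varepsilon)^2p(P-1).
$$
Implicit constants may depend on $g,p,\varepsilon$, and $N$ is always sufficiently large. By (1.3),
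$$
T\asymp ke^{\ell k}/P,\qquad\log(PR)=o(\sqrt k). \tag{5.1}
$$
In particular, $T=N^{o(1)}$, and $T$ eventually exceeds every fixed power of $PR$.

### 5.1. Expansion of random batches

**Lemma 5.1.** *Let $A,B\subset\mathcal N$ be disjoint, with $m\le|A|\le\delta N$ and $|B|\ge(1-2\delta)N$. At a given time, with probability at least $1-N^{-7}$, at least $\beta|A|$ members of $B$ are ready and share a batch with a member of $A$.*

*Proof.* Reveal the batch of an unrevealed member of $A$, and repeat until $A$ is exhausted. Call a revealed batch *good* if it consists of that member and $P-1$ members of $B$, and *bad* otherwise.

More than $N/2+1$ particles always remain unrevealed, and their partition is conditionally uniform. The next batch is therefore short with probability at most $2P/N$. It contains a further particle outside $B$ with probability at most $2\delta N\cdot2P/N$. So it is bad with conditional probability at most $6P\delta$.

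Except with probability $e^{-2P\delta|A|}$, there are at most $12P\delta|A|$ bad batches. They contain at most $\varepsilon|A|$ members of $A$. Hence the good batches contain at least $(1-\varepsilon)(P-1)|A|$ members of $B$.

Readiness is independent of the partition. So at least $\beta|A|$ of these members are ready, except with probability $e^{-\varepsilon^2p|A|/4}$. The two error probabilities have sum at most $N^{-7}$, because $m/(P\log N)\to\infty$. ∎

### 5.2. A barrier estimate

Let $b_n:=e^{1-n/T}$, and let $\Omega_n$ be the event that at least $(1-\delta)N$ particles satisfy $\xi^i_n\le b_n$. This event holds surely for $n\le T$.

**Lemma 5.2.** *For every integer $n>T$,*
$$\mathbb P(\Omega_0\cap\dots\cap\Omega_{n-1}\cap\Omega_n^c)\le N^{-3}.$$

*Proof.* Put $n_2=n-R$, $n_1=n_2-h$ and $n_0=n_1-h$. Since $R\le h$, we have $n_0\ge0$, and $b_t\ge(1-\varepsilon g)b_{n_0}$ for $n_0\le t\le n$. For these times, define
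$$
z^i_t:=\frac{T(b_t-\xi^i_t)}{b_{n_0}},\qquad M_t(z):=\#\{i:z^i_t\ge z\}.
$$
Thus $\Omega_t=\{M_t(0)\ge(1-\delta)N\}$. We always have $z^i_{t+1}\ge z^i_t-1$. Moreover, if $i$ is ready and $j\in[i]_t$, then
$$
z^i_t\ge y,\quad z^j_t\ge y'\ge y\quad\Longrightarrow\quad z^i_{t+1}\ge(1-g)y+gy'-1. \tag{5.2}
$$
We show that $\Omega_0,\dots,\Omega_{n-1}$ imply $\Omega_n$ outside three exceptional events.

• **Step A (The first generation).** At each time $t\in[n_0,n_1)$, mark one previously unmarked, ready batch-mate of particle $1$ with $z^i_t\ge0$, if there is one. On $\Omega_t$, at least $3N/4$ particles $i\ne1$ are unmarked and have $z^i_t\ge0$. By (2.1), a mark is then made with conditional probability at least $p/2$.

Count a step at which $\Omega_t$ fails as a success. The number of successes then dominates $\operatorname{Bin}(h,p/2)$. So, outside an event of probability $e^{-ph/16}$, the assumed events $\Omega_t$ force at least $m$ marks.

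After being marked, a particle satisfies $\xi^i\le(1-g)b_{n_0}$ forever. Therefore
$$
M_t(Z)\ge m,\qquad n_1\le t\le n. \tag{5.3}
$$

• **Step B (A recursion).** For $t\in[n_1,n_2)$ and $z\ge0$, consider
$$
A=\{i:z^i_t\ge(z+1)/g\},\qquad B=\{i:0\le z^i_t<z+1\}.
$$
As $z$ varies, at most $(N+1)^2$ pairs $(A,B)$ arise, all determined before the step at time $t$. We apply Lemma 5.1 conditionally to each pair that satisfies its size conditions.

Outside an event of probability $h(N+1)^2N^{-7}$, it follows from (5.2) and (5.3) that
$$
M_{t+1}(z)\ge M_t(z+1)+\beta M_t\Big(\frac{z+1}g\Big) \tag{5.4}
$$
whenever $M_t(z+1)<\delta N$ and $(z+1)/g\le Z$.

• **Step C (Solving the recursion).** Let $Q_j(t,z)$ count the tuples of positive integers $(\tau_1,\dots,\tau_j)$ such that
$$
\sum_{i=1}^j\tau_i\le t,\qquad z+\sum_{i=1}^jg^{j-i}\tau_i\le g^jZ,
$$
and let $Q_0(t,z)=\mathbf 1_{\{z\le Z\}}$. Separating the cases $\tau_j\ge2$ and $\tau_j=1$ gives
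$$
Q_j(t+1,z)=Q_j(t,z+1)+Q_{j-1}\Big(t,\frac{z+1}g\Big). \tag{5.5}
$$
We claim that, for $0\le t\le h$, $j\ge0$ and $z\ge0$,
$$
M_{n_1+t}(z)\ge\min\{\delta N,\ m\beta^jQ_j(t,z)\}. \tag{5.6}
$$
For $j=0$ this follows from (5.3). For $t=0$ and $j\ge1$ it is trivial.

Assume the claim at time $t$, and let $j\ge1$. If $M_{n_1+t}(z+1)\ge\delta N$, the claim at $t+1$ is immediate. Otherwise both $M_{n_1+t}(z+1)$ and $M_{n_1+t}((z+1)/g)$ are below $\delta N$, so their inductive bounds hold without the minimum. If the last term of (5.5) vanishes, use $M_{n_1+t+1}(z)\ge M_{n_1+t}(z+1)$. If it does not vanish, then $(z+1)/g\le Z$, and (5.4) applies. This proves (5.6).

• **Step D (Counting).** Choose $j=\lfloor k-\ell^{-1}\log(PR)\rfloor-1$. By (5.1), $k-j=o(\sqrt k)$ and
$$
g^{-j}\Big(\frac Rg+\frac1{1-g}\Big)=O(e^{\ell k}/P)=O(Z/k)\le\varepsilon Z. \tag{5.7}
$$
The simplex
$$\Sigma=\Big\{y\in(0,\infty)^j:\sum_ig^{-i}y_i\le(1-\varepsilon)Z\Big\}$$
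has volume $a_j((1-\varepsilon)gZ)$. The average of $\sum_iy_i$ over $\Sigma$ is $(1-\varepsilon)Z\sum_{i=1}^jg^i/(j+1)=o(h)$. By Markov's inequality, at least half of the volume satisfies $\sum_iy_i\le h-j$.

For such $y$, (5.7) shows that $(\lceil y_1\rceil,\dots,\lceil y_j\rceil)$ is counted by $Q_j(h,R/g)$. Each tuple comes from a set of volume at most one. Hence
$$Q_j(h,R/g)\ge\tfrac12a_j((1-\varepsilon)gZ).$$

Put $\sigma=(1-\varepsilon)\beta Z$. The definition of $T$ gives $\sigma=s_N/(1-\varepsilon)$ and $m/\sigma\asymp1/P$. Also $a_j(g\sigma)=(j+1)a_{j+1}(\sigma)/\sigma$. Lemma 2.2(2) now gives
$$
m\beta^jQ_j(h,R/g)\ge\frac m2a_j(g\sigma)\ge\frac{m}{2\sigma}a_{j+1}(\sigma)\ge N(1-\varepsilon)^{-k}e^{-o(k)}>\delta N .
$$
By (5.6), the set $A_*=\{i:z^i_{n_2}\ge R/g\}$ has at least $\delta N$ members.

• **Step E (Moving the bulk).** Condition on the process up to time $n_2$, and use (2.1). Outside an event of probability $N(1-p\delta)^R\le Ne^{-p(\log N)^2}$, every particle is ready and in a batch meeting $A_*$ at some time $n_2+s<n$.

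Let $z^i_{n_2}\ge0$. At that time, (5.2) applies with $y=-s$ and $y'=R/g-s$, and gives $z^i_{n_2+s+1}\ge R-s-1$. Hence $z^i_n\ge0$. So $\Omega_{n_2}$ implies $\Omega_n$.

The three exceptional probabilities have sum at most $N^{-3}$, uniformly in $n$. ∎

**Proposition 5.3.** *Assume (1.2) and (1.3), and let $p=\mathbb P(\Gamma\ge g)>0$. For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for all sufficiently large $N$ and all $n\ge0$,*
$$
\mathbb EU_n\le C_\varepsilon\exp\big(-(1-\varepsilon)\,p\,\lambda(N,P,g)\,n\big).
$$
*In particular, $\Lambda\ge(p-o(1))\lambda(N,P,g)$.*

*Proof.* We use the parameters of this section. Let $a=\lceil4/\varepsilon\rceil$ and $n_*=\lceil aT\rceil$. Then $b_{n_*}\le e^{1-a}$, and Lemma 5.2 gives $\mathbb P(\Omega_{n_*}^c)\le N^{-2}$.

On $\Omega_{n_*}$, at least half of the particles stay at or below $b_{n_*}$ forever. Each excess $(\xi^i_t-b_{n_*})_+$ is nonincreasing. By (2.1), at each later step it is multiplied by at most $1-g$ with conditional probability at least $p/2$. With $n'=n_*+\lceil T\rceil$, we obtain
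$$
\mathbb EU_{n'}\le e^{1-a}+N^{-2}+N(1-pg/2)^T\le e^{2-a}.
$$
The factors in (3.1) are independent, and $n'\le(a+2)T$. Therefore
$$
\mathbb EU_n\le e^{(2-a)\lfloor n/n'\rfloor}\le e^ae^{-(1-\varepsilon)n/T}=e^a\exp\big(-(1-\varepsilon)^6p\,\lambda(N,P,g)\,n\big).
$$
Replacing $\varepsilon$ by $\varepsilon/6$ proves the first assertion. The second follows from Jensen's inequality and (3.2). ∎

## 6. Dependence on swarm size, batch size and noise

### 6.1. Random batches without noise

**Theorem 6.1.** *Fix $\gamma\in(0,1)$, let $\eta\equiv0$, and let $P=P(N)\ge2$ satisfy (1.3). As $N\to\infty$,*
$$
\Lambda=(1+o(1))\,e\,(P-1)\sqrt{\frac{\gamma\log(1/\gamma)}{2\log N}}\;\exp\Big(-\sqrt{2\log(1/\gamma)\log N}\Big).
$$
*Moreover, write $\lambda=\lambda(N,P,\gamma)$. For every $\varepsilon\in(0,1)$, all sufficiently large $N$ and all $n\ge0$,*
$$
e^{-(1+\varepsilon)\lambda n}\le\mathbb EU_n\le C_\varepsilon e^{-(1-\varepsilon)\lambda n}.
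$$

*Proof.* Combine Proposition 4.3 with Proposition 5.3 for $g=\gamma$ and $p=1$. The lower bound on the expectation follows from $\mathbb EU_n\ge e^{\mathbb E\log U_n}\ge e^{-\Lambda n}$. ∎

The constant $C_\varepsilon$ does not depend on $N$, so the rate already governs times of order $1/\lambda$. This also gives an estimate for swarms that need not stall.

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, let $L:\mathbb R^d\to\mathbb R$ be convex. Take any deterministic initial configuration, with smallest and largest costs $L_-$ and $L_+$. For sufficiently large $N$, uniformly in $d$, $L$ and the configuration,*
$$
\mathbb E\Big(\max_iL(X^i_n)-L_-\Big)_+\le C_\varepsilon(L_+-L_-)\,e^{-(1-\varepsilon)\lambda n},\qquad n\ge0.
$$
*The exponent cannot be replaced by $(1+\varepsilon)\lambda$.*

*Proof.* By convexity, the vector $u_n=(L(X^i_n))_i$ satisfies $u_{n+1}\le\Psi_nu_n$. After relabeling, $u_n\le L_-+(L_+-L_-)\xi_n$. Equality holds for $L(x)=x$ and $X_0=\xi_0$. Both assertions now follow from Theorem 6.1. ∎

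### 6.2. Heterogeneous noises

**Theorem 6.3.** *Under (1.2) and (1.3), as $N\to\infty$,*
$$
\log\frac1\Lambda=(1+o(1))\sqrt{2\log(1/\gamma_+)\log N}.
$$
*If the noise is not almost surely zero, the ratio of $\Lambda$ to the noiseless rate with the same $N,P,\gamma$ tends to infinity.*

*Proof.* Replacing every $\Gamma^i_n$ by $\gamma_+$ decreases each map $\Psi_n$, and hence decreases $U_n$. Proposition 4.3 therefore gives $\Lambda\le(1+o(1))\lambda(N,P,\gamma_+)$.

For each $g\in(0,\gamma_+)$, Proposition 5.3 gives $\Lambda\ge(\mathbb P(\Gamma\ge g)-o(1))\lambda(N,P,g)$. Take logarithms, let $N\to\infty$, and then let $g\uparrow\gamma_+$.

A nonzero centered noise has $\gamma_+>\gamma$, which proves the last assertion. ∎

### 6.3. Large batches

**Theorem 6.4.** *Assume (1.2), and let $2\le P=P(N)\le N$. Then*
$$
\liminf_{N\to\infty}\Lambda>0\quad\Longleftrightarrow\quad\liminf_{N\to\infty}\frac{\log P}{\log N}>0 .
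$$

*Proof.* Let $I_t=\{i:\xi^i_t<1\}$. Then $I_0=\{1\}$, and $I_{t+1}$ is the union of the batches meeting $I_t$. In particular, $|I_t|\le P^t$, and $\xi^i_t\le1-\gamma_-^t$ on $I_t$.

• **Step A (Necessity).** Put $V_n=\min_{i\ge2}\xi^i_n$. Since $\xi_n\ge V_n\xi_0$, the variable $U_{an}$ is at least a product of $a$ independent copies of $V_n$. Hence $\Lambda\le-\mathbb E\log V_n/n$.

If particle $1$ meets no other member of $I_t$ at any time $t<n$, then $V_n\ge1-\gamma_+$. By (2.1), this condition fails with probability at most $nP^n/(N-1)$. Since always $V_n\ge(1-\gamma_+)^n$,
$$
\Lambda\le|\log(1-\gamma_+)|\Big(\frac1n+\frac{nP^n}{N-1}\Big).
$$
Along a subsequence with $P=N^{o(1)}$, let $N\to\infty$ and then $n\to\infty$. This gives $\Lambda\to0$.

• **Step B (Sufficiency).** Suppose that $P\ge N^a$ for some fixed $a>0$. A given particle lies in a full batch with probability at least $1/2$. That batch then avoids $I_t$ with probability at most $(1-|I_t|/N)^{P-1}\le e^{-P|I_t|/(2N)}$.

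Writing $W=\min\{P|I_t|,N\}$, we obtain $\mathbb E[\,|I_{t+1}|\mid I_t]\ge W/8$, while $|I_{t+1}|\le W$. Thus $|I_{t+1}|\ge W/16$ with conditional probability at least $1/16$. For $t_0=\lceil2/a\rceil$ and large $N$, it follows that
$$\mathbb P(|I_{t_0}|\ge N/16)\ge16^{-t_0}.$$

Let $r$ be the size of the short batch, with $r=0$ if there is none. Once $|I_t|\ge N/16$, the batch of a given particle avoids $I_t$ with probability at most
$$(15/16)^{P-1}+(r/N)(15/16)^{r-1}=O(1/N).$$
Two further steps therefore reach every particle with probability $1-O(1/N)$. Consequently
$$\mathbb P\big(U_{t_0+2}\le1-\gamma_-^{t_0+2}\big)\ge\tfrac12\,16^{-t_0}.$$
By (3.2), $\Lambda$ is bounded below by a positive constant independent of $N$. ∎

## 7. Conclusion

For the argmin algorithm (1.1), stalled swarms contract at a rate that is independent of the $C^1$ cost and of the dimension. For fixed or slowly growing batches, we found an asymptotic equivalent of this rate without noise, and its logarithmic order under the bounded noises (1.2). A rate bounded below uniformly in $N$ requires batches of polynomial size.

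Three problems remain open. The first is the rate of runs that never stall, including runs that converge to an exact minimizer. The second is a sharp formula for batches that grow faster than (1.3) permits. The third is the rate under Gaussian or coordinatewise noises, where particles can overtake the leader and the order-preserving comparison used here fails.
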